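# Certifying the Graph Divergence Measure on Semialgebraic Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph divergence measure (GDM) is the KL divergence from a distribution to the Bayesian networks on a given DAG. It was introduced for data that mix atoms with densities or lie on low-dimensional manifolds. We ask how much of it can be certified from i.i.d. samples by a lower confidence bound that is valid for all distributions.

We answer this for every DAG and every *tame* distribution, meaning a countable mixture of images of densities under semialgebraic maps, or under maps definable in an o-minimal structure with a countable language. The answer is the max–min version of the variational formula for GDM. One estimator converges to it almost surely under every distribution. Under a tame distribution, no valid bound exceeds it with probability above its error level, at any sample size.

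Exact relations among the variables change the answer. For densities on an affine subspace, we characterize when the DAG can be refuted. For Gaussians, degenerate or not, the criterion is a semidefinite program. On curved manifolds the tangent spaces do not decide the matter. We give a seven-node DAG and laws with $X_6=F(X_4,X_5)$, for definable $C^1$ functions $F$ with positive partial derivatives, under which the DAG can be refuted exactly when $F$ is not a reparametrized sum. We make no claim of computational efficiency for the estimator.

## 1 Introduction

Rahimzamani, Asnani, Viswanath and Kannan [1] measure the misfit between a distribution and a directed acyclic graph (DAG) by the graph divergence measure. Mutual information, conditional mutual information and total correlation are special cases. Their aim was to handle data with neither a mass function nor a joint density. Such data arise in several ways.

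1. **Mixed variables.** Clipped and zero-inflated measurements have both atoms and a continuous part.
2. **Linear identities.** Totals, balances and repeated columns confine the data to an affine subspace.
3. **Deterministic mechanisms.** The activations of a neural network are exact nonlinear functions of its inputs.

An estimate of GDM is typically used as evidence that a graph is wrong, and this use calls for a lower confidence bound. Finite-sample guarantees were left open in [1]. Since the point of that setting is to avoid assumptions on the form of the distribution, we require the bound to be valid for all distributions.

Shah and Peters [2] identified the basic obstacle: a continuous variable can pass information to its children through its low-order digits. Their argument needs a joint density. On a manifold the digits are not free. Changing one coordinate moves the point off the manifold, and a test can see this. Whether several coordinates can be changed together, in a way that respects the graph, is a question of geometry.

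Our contributions are as follows.

1. **A single-letter quantity** (Section 2). We define the certifiable graph divergence, CGD. For a density on a semialgebraic manifold, it is the lower semicontinuous envelope of GDM among distributions on that manifold.
2. **An estimator** (Section 3). We give a lower confidence sequence that converges to CGD under every distribution. It needs no knowledge of the support.
3. **Optimality** (Section 4). Under any tame distribution, no valid procedure certifies more than CGD. In particular, the DAG can be refuted if and only if CGD is positive. This is the main result.
4. **Explicit criteria** (Section 5). We decide when CGD is positive for all densities on affine subspaces. We also solve a family of curved examples, in which the answer depends on a hidden additive structure.

## 2 Certifiable Graph Divergence

Let $G$ be a DAG on nodes $1,\dots,d$, with parents numbered before children, and let $\mathcal X=\prod_v\mathbb R^{d_v}$. Write $\mathcal B(G)$ for the Bayesian networks on $G$. These are the laws of the solutions of
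$$X_v=f_v(X_{\mathrm{pa}(v)},\xi_v),\qquad v=1,\dots,d,\tag{1}$$
where the $f_v$ are arbitrary Borel maps and the $\xi_v$ are independent uniform variables. Following [1, Proposition 2.1], we take
$$\mathrm{GDM}(P)=\inf_{Q\in\mathcal B(G)}D(P\|Q).$$
By the chain rule this equals $\sum_v I(X_v;X_{<v}\mid X_{\mathrm{pa}(v)})$.

We write $Pg=\int g\,dP$. A Borel statistic $L$ of $N$ samples is **valid at level $\alpha$** if $R^N(L>\mathrm{GDM}(R))\le\alpha$ for every distribution $R$ on $\mathcal X$. A test $\varphi:\mathcal X^N\to[0,1]$ has **level $\alpha$** if $Q^N\varphi\le\alpha$ for every $Q\in\mathcal B(G)$. We call $P$ **testable** if, for some $N$ and $\alpha\in(0,1)$, some test of level $\alpha$ has $P^N\varphi>\alpha$.

Fix an o-minimal expansion of the real field with a countable language. "Definable" means definable in it with real parameters. The reader may read "semialgebraic" throughout. One may also add the exponential function [20], which brings in sigmoid and tanh units.

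For a finite partition $\Pi$ of $\mathcal X$, let $P_\Pi$ be the vector of cell probabilities, and put $g_\Pi(p)=\inf_{Q\in\mathcal B(G)}D(p\|Q_\Pi)$. The **certifiable graph divergence** is
$$\mathrm{CGD}(P)=\sup_\Pi\ \inf_{Q\in\mathcal B(G)}D(P_\Pi\|Q_\Pi),\tag{2}$$
where $\Pi$ ranges over finite partitions into definable sets. The cells need not be products and may have empty interior. Exchanging the supremum and infimum gives GDM, so $\mathrm{CGD}\le\mathrm{GDM}$.

**Proposition 2.1.** *Let $M$ be a definable set of dimension $k$ with $P(M)=1$. Suppose $P$ vanishes on definable sets of dimension below $k$, as it does if it has a density with respect to $k$-dimensional Hausdorff measure. Then*
$$\mathrm{CGD}(P)=\min\Big\{\liminf_j\mathrm{GDM}(R_j):\ R_j(M)=1,\ R_j\to P\text{ weakly}\Big\}.$$
*Moreover, $\mathrm{CGD}(P)=0$ if and only if there are $Q_j\in\mathcal B(G)$ with $Q_j\to P$ weakly and $Q_j(M)\to1$.*

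The proof is in Appendix D.

### 2.1 Special cases

**Mutual information and total correlation.** If $G$ has no edges, product grids give $\mathrm{CGD}=\mathrm{GDM}$.

**Conditional mutual information.** Let $G$ be $X\leftarrow Z\to Y$, with $Z$ atomless. An empirical measure has distinct values of $Z$, so it lies in $\mathcal B(G)$. Hence $\mathrm{CGD}=0$.

**An exact relation.** Let $G$ have edges $1\to3$, $2\to3$, $3\to4$. Let $X_1,X_2,Z$ be independent standard normal, and set
$$X_3=X_1+cX_2,\qquad X_4=X_2+Z.\tag{3}$$
Then $\mathrm{GDM}=\frac12\log\big(1+\frac1{1+c^2}\big)$. Section 5 shows that all of it can be certified when $c=0$, and none of it when $c\ne0$.

## 3 Estimators

### 3.1 Prior Art

Nearest-neighbor estimators [3] were extended to mixed data in [4, 1, 5]. The guarantees claimed for them are pointwise limits, and we use none of them. McAllester and Stratos [6] bounded the mutual information that can be certified from a given number of samples.

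The hardness theorem of [2] concerns one conditional independence statement and laws with a density. Sutherland [7] proved a version for tests with pointwise asymptotic level. Boeken et al. [8] characterized testability by finite-precision tests. Such tests cannot verify an exact relation. Ram and Ramdas [9] showed that, for any i.i.d. null hypothesis, the best error exponent is a limit of $N$-sample quantities. They showed that it equals the minimal KL divergence when the latter is weakly lower semicontinuous. This condition often fails for $\mathcal B(G)$. Deterministic nodes have long been studied at the level of conditional independence [16]. We know of no earlier result that determines what can be certified about a DAG from data on a manifold.

We borrow several ideas. Minimizing a functional over a confidence neighborhood is due to Donoho [10], and testing through refining partitions to Tusnády [11]. The arrays below are the inflation construction of [12, 13]. Closedness of network models with finite outcomes is proved in [14], and the covariance decomposition in Corollary 5 comes from [15]. The additive form in Theorem 6 is the exceptional case in web geometry [18] and in the Elekes–Rónyai theorem [17]. The main new tool is Lemma 9.

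### 3.2 Proposed Estimator

A **Markov array of order $n$** is a map $x:[n]^d\to\mathcal X$ such that, for all $v,i,i'$,
$$i_v=i'_v\ \text{ and }\ x_{\mathrm{pa}(v)}(i)=x_{\mathrm{pa}(v)}(i')\quad\Longrightarrow\quad x_v(i)=x_v(i').$$
Its empirical measure $Q^x=n^{-d}\sum_i\delta_{x(i)}$ lies in $\mathcal B(G)$: use the coordinates of a uniformly random index as the noises in (1).

Enumerate the formulas of the language, starting with one that defines $\mathcal X$. Let $\mathcal F_m$ consist of the subsets of $\mathcal X$ defined by one of the first $m$ formulas, with arbitrary parameters. Each $\mathcal F_m$ has finite VC dimension [21]. Let $m_N$ be the largest $m\le N$ for which this dimension is at most $\sqrt N$. Then $m_N\to\infty$. Put
$$\varepsilon_N^2=\frac1N\max\Big\{d,\ 32\Big(\sqrt N\log(N+1)+\log\frac{8N(N+1)}\alpha\Big)\Big\}.$$

> **Algorithm 1: Certifying the graph divergence**
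>
> **Input:** the DAG $G$, a level $\alpha$, and $N$ samples with empirical measure $\hat P$.
>
> 1. For each partition $\Pi$ into at most $m_N$ nonempty sets from $\mathcal F_{m_N}$, let $\ell_N(\Pi)$ be the minimum of $D(p\|q)$ over probability vectors $p,q$ such that
>    - $\|p-\hat P_\Pi\|_\infty\le\varepsilon_N$, and
>    - $\|q-Q^x_\Pi\|_\infty\le\varepsilon_N$ for some Markov array $x$ of order $N$.
> 2. **Output:** $L_N=\max_\Pi\ell_N(\Pi)$.

The value $\ell_N(\Pi)$ depends only on the cell counts of the sample and on the set of cell counts attainable by Markov arrays. There are finitely many possibilities, and each is a definable condition on the sample and the parameters of $\Pi$. So the maximum exists, and $L_N$ is a Borel function with finitely many values.

## 4 Proof of Consistency and Optimality

The first theorem needs no assumption on the distribution.

**Theorem 1.** *For every DAG $G$ and every distribution $P$, with probability at least $1-\alpha$ we have $L_N\le\mathrm{CGD}(P)$ for all $N$. Moreover, $L_N\to\mathrm{CGD}(P)\in[0,\infty]$ almost surely.*

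The converse uses the following condition.

**Assumption 1 (tameness).** $P$ is a countable mixture of laws of the form $F(\zeta)$, where $F:\mathbb R^p\to\mathcal X$ is definable and $\zeta$ has a Lebesgue density on $\mathbb R^p$. Both $F$ and $p\ge0$ may vary between components.

The densities need only be measurable. Discrete laws, laws with a density, their mixtures, densities on semialgebraic manifolds, and the joint activations of a ReLU network whose input has a density are all tame.

**Theorem 2.** *Let $P$ be tame and let $t>\mathrm{CGD}(P)$ be finite. For every $N$ and every Borel $\varphi:\mathcal X^N\to[0,1]$,*
$$P^N\varphi\le\sup\{R^N\varphi:\ R\text{ finitely supported},\ \mathrm{GDM}(R)\le t\}.\tag{4}$$
*Consequently, every statistic $L$ that is valid at level $\alpha$ satisfies $P^N(L>\mathrm{CGD}(P))\le\alpha$.*

**Corollary 3.** *Let $P$ be tame.*

1. *$P$ is testable if and only if $\mathrm{CGD}(P)>0$. In that case the test $\mathbf 1\{L_N>0\}$ has power tending to one.*
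2. *Let $r>0$. Tests with level $e^{-Nr}$ and power tending to one under $P$ exist if $r<\mathrm{CGD}(P)$, and do not exist if $r>\mathrm{CGD}(P)$.*

Theorem 1 follows from uniform convergence of the cell probabilities (Appendix B).

The proof of Theorem 2 (Appendix C) has three steps. First, (2) supplies distributions of small GDM that agree with $P$ on fine partitions. Second, we compress them into random configurations with a bounded number of points. Whether a configuration has small GDM depends only on its ties, so the admissible configurations form a definable set. Third, we pass to a weak limit. The limit mimics $P^N$ in total variation, but it lies only in the closure of the admissible set, and $\varphi$ may be discontinuous everywhere. Lemma 9 shows that, outside null sets, the value of $\varphi$ at such a limit is nearly attained inside the set.

Tameness cannot simply be dropped. Appendix G gives a testable law with $\mathrm{CGD}=0$.

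## 5 Exact Results on Manifolds

**Affine subspaces.** Let $V\subseteq\mathcal X$ be an affine subspace with direction space $V_0$. The support of $y\in V_0$ is $\{v:y_v\neq0\}$. Call a set $T$ of nodes **$s$-rooted** if every node of $T$ other than $s$ has a parent in $T$. The **zone** $T_s$ is the union of all $s$-rooted supports of vectors in $V_0$. It consists of the variables that a disturbance at $s$ can move without leaving $V$.

A generic linear combination shows that $T_s$ is itself the $s$-rooted support of some $y^s\in V_0$. To compute it, start with $T$ equal to all nodes and alternate two steps until nothing changes:

- keep the nodes reachable from $s$ by a directed path inside $T$;
- keep the nodes at which some $y\in V_0$ supported in $T$ is nonzero.

Both steps preserve $T\supseteq T_s$, and a fixed point is an $s$-rooted support.

**Theorem 4.** *Let $P$ have a density on the affine subspace $V$. Then $P$ is untestable if and only if it is the law of a vector of the form*
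$$X_v=F_v\big((\xi_s)_{s:\,v\in T_s}\big),\qquad v=1,\dots,d,\tag{5}$$
*with Borel maps $F_v$ and independent uniform variables $\xi_1,\dots,\xi_d$.*

**Corollary 5.** *A Gaussian law $\mathcal N(\mu,\Sigma)$, possibly degenerate, is untestable if and only if $\Sigma=\sum_s\Sigma_s$ for positive semidefinite matrices $\Sigma_s$ that vanish outside $T_s\times T_s$. Here the zones are computed from $V_0=\operatorname{range}\Sigma$.*

**Example.** Consider (3). If $c\ne0$, then $T_1=\{1,3,4\}$, $T_2=\{2,3,4\}$ and $T_4=\{4\}$. So (5) holds and $P$ is untestable.

If $c=0$, then $T_2=\{2\}$, and no zone contains both of the correlated nodes 2 and 4. So $P$ is testable. In fact, every law on $\{x_3=x_1\}$ has
$$\mathrm{GDM}=I(X_1;X_2)+I(X_4;X_2\mid X_1)=I(X_2;X_1,X_4).$$
This is weakly lower semicontinuous, so Proposition 2.1 gives $\mathrm{CGD}(P)=\mathrm{GDM}(P)=\frac12\log2$. Adding independent Gaussian noise to $X_3$, however small, restores $T_2=\{2,3,4\}$ and makes $P$ untestable again.

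**Curved manifolds.** One might expect to apply Theorem 4 to tangent spaces. This fails. Let $G_7$ have roots $1,2,3$ and
$$\mathrm{pa}(4)=\{1,2\},\quad\mathrm{pa}(5)=\{2,3\},\quad\mathrm{pa}(6)=\{1,3\},\quad\mathrm{pa}(7)=\{4\}.$$
Let $F$ be definable and $C^1$ on a neighborhood of $[0,1]^2$, with both partial derivatives positive. Under $P_F$, the variables $X_1,\dots,X_5$ are independent and uniform on $[0,1]$, and
$$X_6=F(X_4,X_5),\qquad X_7=X_2.$$

**Theorem 6.** *$P_F$ is untestable for $G_7$ if and only if*
$$F(u,v)=\Phi\big(A(u)+B(v)\big)\quad\text{on }[0,1]^2$$
*for some function $\Phi$ and some $C^1$ functions $A,B$ with positive derivatives.*

For every such $F$, additive or not, all tangent spaces have the zones $T_1=\{1,4,6\}$, $T_2=\{2,4,5,7\}$ and $T_3=\{3,5,6\}$, and $P_F$ has the form (5). Yet $F=u+v+uv$ gives an untestable law, whereas $F=u+v+\epsilon u^2v$ gives a testable one for every $\epsilon>0$.

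## 6 Discussion and Future Work

For tame data, formula (2) is the exact limit of distribution-free inference about the graph divergence from below. Several questions remain. Algorithm 1 establishes attainability, but we give neither an efficient implementation nor a rate. On affine subspaces we determine when CGD vanishes, but not its value in general. On curved manifolds Proposition 2.1 applies, but we have an explicit criterion only for the family in Theorem 6.

## A Preliminaries

We use the following standard facts about definable sets [19, 20].

- **(O1)** For each $r$, Euclidean space has a finite partition into $C^r$ cells that is compatible with any finitely many given definable sets. A coordinate projection maps each $e$-dimensional cell $C^r$-diffeomorphically onto an open subset of $\mathbb R^e$. A definable map on an open subset of $\mathbb R^e$ is $C^r$ outside a relatively closed definable set of lower dimension.
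- **(O2)** Definable sets are Borel, and their dimension is their Hausdorff dimension. One of positive Lebesgue measure has an interior point. For nonempty $S$, $\dim(\overline S\setminus S)<\dim S$. If $S\subseteq\mathbb R^e\times\mathbb R^l$ and $\dim S<e+k$, then the fibres of $S$ over almost all points of $\mathbb R^e$ have dimension below $k$.
- **(O3)** A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- **(O4)** A definable family of nonempty sets has a definable choice function. Discrete definable sets are finite, and the finite members of a definable family have bounded size.

We also use two facts about a finite partition $\Pi$. Since $D(p\|\cdot)$ is continuous into $[0,\infty]$, $g_\Pi(p)$ is the minimum of $D(p\|q)$ over the closure of $\{Q_\Pi:Q\in\mathcal B(G)\}$. This closure is compact and $D$ is jointly lower semicontinuous, so $g_\Pi$ is lower semicontinuous. Next, if $Q\in\mathcal B(G)$ and $D(P_\Pi\|Q_\Pi)<\infty$, then the law
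$$R=\sum_{c\in\Pi:\,P(c)>0}P(c)\,Q(\cdot\mid c)\quad\text{satisfies}\quad R_\Pi=P_\Pi,\quad D(R\|Q)=D(P_\Pi\|Q_\Pi).\tag{6}$$

**Lemma 7.** *For $Q\in\mathcal B(G)$ and $n\ge1$, there is a random Markov array $x$ of order $n$ whose entries have law $Q$, and in which entries whose indices differ pairwise in every coordinate are independent. For bounded Borel $g$, this independence implies $\operatorname{Var}(Q^xg)\le(d/n)\operatorname{Var}_Q(g)$.*

*Proof.* Draw independent uniforms $\xi_{v,j}$ for $j\in[n]$, and let $x(i)$ solve (1) with noises $(\xi_{v,i_v})_v$. At most a fraction $d/n$ of the pairs of indices share a coordinate, and only those pairs contribute to the variance. ∎

## B Proof of Theorem 1

The Vapnik–Chervonenkis inequality [22, Theorem 12.5] bounds the probability of
$$\sup_{c\in\mathcal F_{m_N}}|\hat P(c)-P(c)|>\varepsilon_N$$
by $8(N+1)^{\sqrt N}e^{-N\varepsilon_N^2/32}\le\alpha/(N(N+1))$. The classes are Borel-parametrized, so the usual measurability condition holds.

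Outside this event, $p=P_\Pi$ is feasible in Algorithm 1 for every $\Pi$ considered. For any $Q\in\mathcal B(G)$, Lemma 7 gives $\mathbb E\|Q^x_\Pi-Q_\Pi\|_2^2\le d/N$, so $q=Q_\Pi$ is feasible too. Hence $L_N\le\mathrm{CGD}(P)$. A union bound proves the first assertion, and the Borel–Cantelli lemma gives $\limsup L_N\le\mathrm{CGD}(P)$ almost surely.

Now fix a definable partition $\Pi$. It is considered by the algorithm for all large $N$. Since $\varepsilon_N\to0$, the minimizers $p$ converge almost surely to $P_\Pi$, and every limit point of the minimizers $q$ lies in the closure of $\{Q_\Pi:Q\in\mathcal B(G)\}$. Thus $\liminf L_N\ge g_\Pi(P_\Pi)$. Apply this to a sequence of partitions approaching the supremum in (2). ∎

## C Proof of Theorem 2 and Corollary 3

### C.1 Compression

**Lemma 8.** *Let $0<t'<t$, $N\ge1$ and $\delta>0$. There are an integer $m$ and a finite set $\mathcal Q$ of probability vectors in $\mathbb R^m$ with the following property. For every $R$ with $\mathrm{GDM}(R)<t'$, there is a random pair $(q,z)\in\mathcal Q\times\mathcal X^m$ such that $\hat R=\sum_iq_i\delta_{z_i}$ satisfies*
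$$\mathrm{GDM}(\hat R)\le t\ \text{ always},\qquad\mathrm{TV}(\mathbb E\hat R^N,R^N)\le\delta.$$

*Proof.* Choose $\gamma\in(0,1/2)$ with $(3N+2)\gamma\le\delta$ and
$$\frac{t'+2\gamma}{1-2\gamma}-\log(1-2\gamma)\le t.$$
Choose $B>1$ with $(t'+1)/\log B\le\gamma/2$. Choose $\eta\le\gamma/2$ so that $x\log x$ varies by at most $\gamma$ on subintervals of $[0,B]$ of length $\eta$.

Take $Q\in\mathcal B(G)$ with $D(R\|Q)<t'$, and put $f=dR/dQ$ and $w=\eta\lfloor\min(f,B)/\eta\rfloor$. Since $f\log f\ge-1$, we have $\int_{f>B}f\,dQ\le\gamma/2$. Therefore
$$0\le w\le f,\qquad Qw\ge1-\gamma,\qquad Q(w\log w)\le t'+\gamma.$$

Let $x$ be the array of Lemma 7, and set $S=Q^xw$ and $H=Q^x(w\log w)$. By Chebyshev's inequality we can choose $n$, independently of $R$, so that $dN^2/n\le\gamma$ and the event
$$E=\{|S-1|\le2\gamma,\ H\le t'+2\gamma\}$$
fails with probability at most $\gamma B^{-N}$.

Let $m=n^d$ and $z=x$. On $E$, put $q_i=w(x(i))/(mS)$. Off $E$, put $q=(1,0,\dots,0)$. Only finitely many vectors $q$ can occur, and they are determined by $B,\eta,m$. A point mass has GDM zero. On $E$, data processing gives
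$$D(\hat R\|Q^x)\le\sum_iq_i\log(mq_i)=H/S-\log S\le t.$$

For a Borel set $A\subseteq\mathcal X^N$, let $T=(wQ^x)^N(A)\le B^N$, where $wQ^x$ is the measure with density $w$ relative to $Q^x$. With probability at least $1-\gamma$, $N$ uniform indices differ pairwise in every coordinate. So
$$\mathbb ET\ge(1-\gamma)(wQ)^N(A)\ge R^N(A)-(N+1)\gamma.$$
Hence
$$\mathbb E\hat R^N(A)\ge(1+2\gamma)^{-N}\,\mathbb E[T\mathbf 1_E]\ge R^N(A)-(3N+2)\gamma.\qquad∎$$

### C.2 Approaching the closure of a definable set

**Lemma 9.** *Let $W\subseteq\mathbb R^p$ be nonempty and definable. For $j$ in a finite set, let $\pi_j:\mathbb R^p\to\mathbb R^{k_j}$ be linear and let $\varphi_j:\mathbb R^{k_j}\to[0,\infty)$ be bounded and Borel. There are Lebesgue-null Borel sets $Z_j\subseteq\mathbb R^{k_j}$ such that, for every $y\in\overline W$,*
$$\sum_{j:\ \pi_jy\notin Z_j}\varphi_j(\pi_jy)\ \le\ \sup_{y'\in W}\sum_j\varphi_j(\pi_jy').$$
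*When $k_j=0$, a null set means the empty set.*

*Proof.* Terms with $k_j=0$ are constant, so assume every $k_j\ge1$. Partition $\overline W$ into $C^{p+1}$ cells. Each is the image of a definable $C^{p+1}$ map $\sigma$ on an open set $U\subseteq\mathbb R^e$. Let $Z_j$ be a Borel null set containing the critical values of all the maps $\pi_j\sigma$, and all points that are not Lebesgue points of $\varphi_j$. It exists by the theorems of Sard and Lebesgue.

Fix $y=\sigma(u_0)$ and let $J=\{j:\pi_jy\notin Z_j\}$. If $J$ is empty there is nothing to prove. Otherwise $e\ge1$. By (O4) there is a definable map $h:U\times(0,1)\to W$ with $|h(u,\tau)-\sigma(u)|<\tau$. By (O1) it is $C^1$ on a definable open set $O$ whose complement in $U\times(0,1)$ has dimension at most $e$.

*Step 1. For almost every $u$, we have $(u,\tau)\in O$ for all small $\tau$, and $D_uh(u,\tau)\to D\sigma(u)$ as $\tau\to0$.* This is a measure-theoretic form of Whitney's wing lemma.

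The first claim follows from (O2). By (O3), each entry $\partial_lh_a(u,\tau)$ then has a limit in $[-\infty,\infty]$. Suppose this limit exceeds $\partial_l\sigma_a(u)$ on a set of positive measure; the opposite case is symmetric. Then for some rationals $b<c$ and $\tau_0>0$, the definable set
$$\{u:\ \partial_l\sigma_a(u)<b,\ \text{ and }(u,\tau)\in O,\ \partial_lh_a(u,\tau)>c\text{ for all }\tau<\tau_0\}$$
has positive measure. By (O2) it contains a box. Along a segment of length $\lambda$ in direction $l$ inside this box, $\sigma_a$ changes by less than $b\lambda$, while $h_a(\cdot,\tau)$ changes by more than $c\lambda$. This contradicts $h(\cdot,\tau)\to\sigma$.

*Step 2. Avoiding the bad values.* Fix $\epsilon>0$ and $j\in J$, and write $k=k_j$. The set
$$E_j=\{x:|\varphi_j(x)-\varphi_j(\pi_jy)|>\epsilon\}$$
has density zero at $\pi_jy$. The map $\pi_j\sigma$ has rank $k$ at $u_0$. So there are a linear map $\Lambda:\mathbb R^e\to\mathbb R^{e-k}$ and a constant $c>0$ with $|\det D(\pi_j\sigma,\Lambda)|>c$ near $u_0$.

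Let $B_\rho$ be a small ball of radius $\rho$ about $u_0$, and put $\Psi_\tau=(\pi_jh(\cdot,\tau),\Lambda)$. Let $A_\tau$ be the set of $u\in B_\rho$ with $(u,\tau)\in O$ and $|\det D\Psi_\tau(u)|>c$. By Step 1, $|B_\rho\setminus A_\tau|\to0$ as $\tau\to0$.

The regular points of $\Psi_\tau$ over a given value form a discrete definable set. By (O4), their number is at most a constant $\nu$ that depends on neither $\tau$ nor the value. For $\tau<\rho$, the map $\pi_jh(\cdot,\tau)$ sends $B_\rho$ into a ball $B'$ of radius $O(\rho)$ about $\pi_jy$. The area formula gives
$$\big|\{u\in A_\tau:\pi_jh(u,\tau)\in E_j\}\big|\le\frac\nu c\,|E_j\cap B'|\,|\Lambda B_\rho|=o(\rho^k)\,O(\rho^{e-k})=o(\rho^e),$$
uniformly in $\tau<\rho$.

Choose $\rho$ small, and then $\tau$ small. The exceptional sets for all $j\in J$ together do not cover $B_\rho$. For $u$ outside them, $y'=h(u,\tau)$ lies in $W$ and satisfies $\varphi_j(\pi_jy')\ge\varphi_j(\pi_jy)-\epsilon$ for every $j\in J$. The remaining terms are nonnegative. Let $\epsilon\to0$. ∎

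### C.3 Coordinates for a tame law

**Lemma 10.** *Let $P$ be tame and $\delta>0$. There are a partition of $\mathcal X$ into definable sets $M_1,\dots,M_J$, definable injections $\kappa_j:M_j\to(0,1)^{k_j}$, and a measure $P_0\le P$ of mass at least $1-\delta$, such that each $\kappa_j$ sends $P_0|_{M_j}$ to an absolutely continuous measure.*

*Proof.* Let $P_0$ be the sum of finitely many weighted components of the mixture, with total weight at least $1-\delta$. Up to a null set, the domain of each map $F$ splits into finitely many definable open sets on which $F$ is $C^1$ with constant rank.

Suppose the rank on such a piece is $k$. By the rank theorem, its image is a definable set of dimension $k$, and its contribution to $P_0$ is absolutely continuous with respect to $k$-dimensional Hausdorff measure.

Take a $C^1$ cell decomposition compatible with all these images. A contribution of rank $k$ charges only cells of dimension $k$. Let $\kappa_j$ be the projection in (O1), followed by a semialgebraic diffeomorphism $\mathbb R^{k_j}\to(0,1)^{k_j}$. ∎

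### C.4 Proof of Theorem 2

Let $s$ denote the right side of (4). Fix $\delta>0$ and $t'\in(\mathrm{CGD}(P),t)$, and apply Lemmas 8 and 10. The maps $\kappa_j$ combine into an injection $\kappa$ of $\mathcal X$ into the compact disjoint union $\mathcal Y=\bigsqcup_j[0,1]^{k_j}$. Transport $\varphi$ by $\kappa$ to a function $\tilde\varphi$ on $\mathcal Y^N$, equal to zero off the image.

*The admissible configurations are definable.* For fixed $q$, the value $\mathrm{GDM}(\sum_iq_i\delta_{z_i})$ depends only on which equalities $z_{i,v}=z_{i',v}$ hold. Indeed, two configurations with the same equalities differ by Borel bijections of the separate spaces $\mathbb R^{d_v}$, and these preserve both $\mathcal B(G)$ and $D$. Hence, for $q\in\mathcal Q$ and $\ell\in[J]^m$, the set
$$W_{q,\ell}=\Big\{(\kappa z_1,\dots,\kappa z_m):\ z_i\in M_{\ell_i},\ \mathrm{GDM}\Big(\sum_iq_i\delta_{z_i}\Big)\le t\Big\}$$
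is definable. For $y$ in this set,
$$\sum_{(i_1,\dots,i_N)\in[m]^N}q_{i_1}\cdots q_{i_N}\,\tilde\varphi(y_{i_1},\dots,y_{i_N})\le s.$$

Apply Lemma 9 to each nonempty $W_{q,\ell}$, with one projection for each tuple $(i_1,\dots,i_N)$. Take the union of the finitely many null sets. We obtain a Borel set $Z\subseteq\mathcal Y^N$, null in every component, such that
$$\Big(\sum_iq_i\delta_{y_i}\Big)^N(\tilde\varphi\,\mathbf 1_{Z^c})\le s\qquad\text{for all }q,\ell\text{ and all }y\in\overline{W_{q,\ell}}.\tag{7}$$

*A random configuration in the closure.* Let $\Pi_n$ be the preimage under $\kappa$ of the dyadic grid of mesh $2^{-n}$. It is a finite definable partition. By (2) and (6) there is a law $R_n$ with $\mathrm{GDM}(R_n)<t'$ that agrees with $P$ on $\Pi_n$. Thus $\kappa R_n\to\kappa P$ weakly, where $\kappa P$ denotes the image measure.

Let $(q^{(n)},z^{(n)})$ be the random pair that Lemma 8 assigns to $R_n$. The space $\mathcal Q\times\mathcal Y^m$ is compact and does not depend on $n$. So, along a subsequence, $(q^{(n)},\kappa z^{(n)})$ converges in law to a pair $(q,y)$. Almost surely, $y$ lies in one of the sets $\overline{W_{q,\ell}}$.

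Put $\hat\mu=\sum_iq_i\delta_{y_i}$. Total variation is weakly lower semicontinuous, so
$$\mathrm{TV}\big(\mathbb E\hat\mu^N,(\kappa P)^N\big)\le\delta.$$
Take expectations in (7), and use $(\kappa P_0)^N(Z)=0$:
$$s\ \ge\ (\kappa P)^N(\tilde\varphi\mathbf 1_{Z^c})-\delta\ \ge\ P_0^N\varphi-\delta\ \ge\ P^N\varphi-(N+1)\delta.$$
Letting $\delta\to0$ proves (4).

If $L$ is valid at level $\alpha$, apply (4) to $\varphi=\mathbf 1\{L>t\}$. The right side is at most $\alpha$. Let $t\downarrow\mathrm{CGD}(P)$; if $\mathrm{CGD}(P)=\infty$ there is nothing to prove. ∎

### C.5 Proof of Corollary 3

Let $\varphi$ have level $\alpha\in(0,1)$ and power $\beta=P^N\varphi>\alpha$. Write $\mathrm{kl}$ for the binary KL divergence. For $t>\mathrm{CGD}(P)$ and $\beta'\in(\alpha,\beta)$, Theorem 2 gives $R$ with $\mathrm{GDM}(R)\le t$ and $R^N\varphi>\beta'$. By data processing, $\mathrm{kl}(\beta'\|\alpha)\le N\,D(R\|Q)$ for every $Q\in\mathcal B(G)$. Hence
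$$\mathrm{kl}(\beta\|\alpha)\le N\,\mathrm{CGD}(P).$$
Together with Theorem 1, this proves part 1. Since $\mathrm{kl}(\beta\|e^{-Nr})\ge\beta Nr-\log2$, it also proves the negative half of part 2.

If $r<r'<\mathrm{CGD}(P)$, choose $\Pi$ and a neighborhood of $P_\Pi$ on which $g_\Pi>r'$. Reject when $\hat P_\Pi$ falls in this neighborhood. The power tends to one. By the method of types the level is at most $(N+1)^{|\Pi|}e^{-Nr'}$, which is below $e^{-Nr}$ for large $N$. ∎

## D Proof of Proposition 2.1

Suppose $R_j\to P$ weakly and $R_j(M)\to1$. For definable $B$, the set $\overline{B\cap M}\setminus(B\cap M)$ has dimension below $k$ by (O2). Therefore
$$\limsup_jR_j(B)\le P(\overline{B\cap M})=P(B).$$
The same holds for the complement of $B$, so $(R_j)_\Pi\to P_\Pi$ for every definable partition $\Pi$. Since $\mathrm{GDM}(R_j)\ge g_\Pi((R_j)_\Pi)$ and $g_\Pi$ is lower semicontinuous, $\liminf_j\mathrm{GDM}(R_j)\ge\mathrm{CGD}(P)$.

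Conversely, suppose $\mathrm{CGD}(P)<\infty$. Let $\Pi_j$ be generated by $M$ and a grid of mesh $2^{-j}$ on the cube of radius $j$. By (6) there are $Q_j\in\mathcal B(G)$ and $R_j$ with $R_j(M)=1$, $R_j\to P$ weakly, and $D(R_j\|Q_j)\le\mathrm{CGD}(P)+1/j$. If $\mathrm{CGD}(P)=0$, Pinsker's inequality gives $\mathrm{TV}(R_j,Q_j)\to0$. ∎

## E Proof of Theorem 4 and Corollary 5

Put $K_v=\{s:v\in T_s\}$, and let $\mathcal N$ be the set of laws of the form (5). Because the zones are rooted,
$$K_v\subseteq\{v\}\cup\bigcup_{u\in\mathrm{pa}(v)}K_u.\tag{8}$$

**Lemma 11.** *$\mathcal N$ is weakly closed.*

*Proof.* Let $P_j\in\mathcal N$ converge weakly to $P$. Form the infinite arrays $x^j_v(i)=F^j_v((\xi_{s,i_s})_{s\in K_v})$, $i\in\mathbb N^d$. Their laws are tight. A subsequential limit $x$ is invariant under separate permutations of the $d$ indices, and its entries have law $P$. It satisfies $x_v(i)=x_v(i')$ whenever $i$ and $i'$ agree on $K_v$. Also, $x(1,\dots,1)$ and $x(2,\dots,2)$ are independent.

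The Aldous–Hoover theorem [23, Corollary 7.23] represents such an array as
$$x(i)=\Theta\big((\eta_{S,i_S})_{S\subseteq[d]}\big),$$
with $\Theta$ Borel and all the $\eta$'s independent and uniform. Write $\eta_S$ for the variables at $i=(1,\dots,1)$.

The entries $x(1,\dots,1)$ and $x(2,\dots,2)$ are independent, and also conditionally i.i.d. given $\eta_\emptyset$. So their conditional law is almost surely $P$.

Next let $i'$ equal 1 on $K_v$ and 2 elsewhere. Then $x_v(1,\dots,1)$ and $x_v(i')$ are equal, and conditionally i.i.d. given $(\eta_S)_{S\subseteq K_v}$. So $x_v(1,\dots,1)$ is a function of these variables. Fix a typical value of $\eta_\emptyset$, and encode $(\eta_S:\min S=s)$ in one uniform variable $\xi_s$. This gives (5). ∎

By Corollary 3 and Proposition 2.1, $P$ is untestable if and only if it is a weak limit of laws $Q_j\in\mathcal B(G)$ with $Q_j(V)\to1$.

*Necessity.* Let $Q\in\mathcal B(G)$ have $Q(V)=1-\epsilon$, and represent it by (1). Resample the noise $\xi_s$. The set of nodes whose values change is $s$-rooted. With probability at least $1-2\epsilon$ both solutions lie in $V$. This set is then the support of a vector in $V_0$, so it is contained in $T_s$.

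Thus, for $s\notin K_v$, resampling $\xi_s$ changes $X_v$ with probability at most $2\epsilon$. Let $\xi'$ be an independent copy of $\xi$. Let $\tilde X_v$ be the value of $X_v$ computed from $\xi$ on $K_v$ and from $\xi'$ elsewhere. Swapping one noise at a time gives $\Pr(\tilde X\ne X)\le2d^2\epsilon$. Fixing a suitable value of $\xi'$ shows that $Q$ is within total variation $2d^2\epsilon$ of $\mathcal N$. Now apply Lemma 11.

*Sufficiency.* Suppose (5) holds, and write it as $X=F(\xi)$. Draw independent uniforms $\xi_{s,j}$ on $(0,1)$ and $\tau_{s,j}$ on $(0,1/n)$, for $j\in[n]$. Put
$$x(i)=F\big((\xi_{s,i_s})_s\big)+\sum_s\tau_{s,i_s}\,y^s.$$
Almost surely every entry lies in $V$. Since $y^s_v\ne0$ exactly when $s\in K_v$, the value $x_v(i)$ depends only on $i_{K_v}$, and almost surely it determines $i_{K_v}$. By (8), $x$ is a Markov array.

The common law of the entries tends weakly to $P$. By the variance bound in Lemma 7, $Q^x\to P$ weakly in probability. Choose a convergent sequence of realizations. ∎

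*Proof of Corollary 5.* Given the decomposition, a sum of independent $\mathcal N(0,\Sigma_s)$ vectors, shifted by $\mu$, has the form (5). Conversely, assume (5). The martingale differences $\mathbb E[X\mid\xi_{\le s}]-\mathbb E[X\mid\xi_{<s}]$ are orthogonal, and the $s$-th one vanishes outside $T_s$. Let $\Sigma_s$ be its covariance matrix. ∎

## F Proof of Theorem 6

Let $M$ be the support of $P_F$. By Corollary 3 and Proposition 2.1, $P_F$ is untestable if and only if there are $Q_j\in\mathcal B(G_7)$ with $Q_j\to P_F$ weakly and $Q_j(M)\to1$.

*Sufficiency.* Suppose $F(u,v)=\Phi(A(u)+B(v))$. For $j\in[n]$, draw independent variables: $R_{s,j}$ uniform on $[0,1]$ for $s=1,2,3$; $U_j,U_j'$ uniform on $[\eta,1-\eta]$; and $\tau_j$ uniform on $(0,\eta')$. Take $\eta'\le\eta$ small enough that the inverses below are defined. Set $x_s(i)=R_{s,i_s}$ for $s\le3$, and
$$x_4=A^{-1}\big(A(U_{i_1})+\tau_{i_2}\big),\quad x_5=B^{-1}\big(B(U'_{i_3})-\tau_{i_2}\big),\quad x_6=F(U_{i_1},U'_{i_3}),\quad x_7=R_{2,i_2}.$$
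Every entry lies in $M$. Almost surely each root value determines its own index, and $x_4$ determines $i_2$. So $x$ is a Markov array. As in Appendix E, suitable realizations of $Q^x$ converge weakly to $P_F$ as $n\to\infty$ and $\eta\to0$.

*Necessity.* Let $Q_j$ be as above, represented by (1). Take independent copies of $(\xi_1,\xi_4,\xi_6,\xi_7)$ indexed by $a\in[n]$, of $(\xi_3,\xi_5)$ indexed by $b\in[n]$, and of $\xi_2$ indexed by $c\in\{1,2\}$. Each triple $(a,b,c)$ produces a sample from $Q_j$. Denote its values of $X_4,X_5,X_6$ by $u_{ac},v_{bc},w_{ab}$. The graph ensures that they depend only on the indices shown.

For fixed $n\ge2$, with probability tending to one as $j\to\infty$, all these samples lie in $M$. We work on that event, where
$$F(u_{a1},v_{b1})=w_{ab}=F(u_{a2},v_{b2})\qquad\text{for all }a,b.\tag{9}$$

*Step 1: $u_{a1}\ne u_{a2}$ with probability tending to one.* The two copies of $X_2$ are independent and converge to an atomless law, so they differ with probability tending to one. On $M$ they equal the corresponding copies of $X_7$. These are computed from $u_{a1}$ and $u_{a2}$ with the same noise.

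*Step 2: $u_{a1}-u_{a2}\to0$ and $v_{b1}-v_{b2}\to0$ in probability.* Let the partial derivatives of $F$ on the square lie in $[\lambda,\lambda']$, with $\lambda>0$. Fix $\eta>0$. The variables $w_{aa}$ are i.i.d., and their law converges to one whose support contains $F(1,1)$. So we can choose $n$ such that, for large $j$, some $w_{aa}$ exceeds $F(1,1)-\eta$ with probability at least $1-\eta$.

On that event, $m_c=\max_bv_{bc}$ exceeds $1-\eta/\lambda$ for both values of $c$. Maximizing (9) over $b$ gives $F(u_{11},m_1)=F(u_{12},m_2)$. Hence $|u_{11}-u_{12}|\le\lambda'\eta/\lambda^2$. The law of $(u_{11},u_{12})$ does not depend on $n$, so the first claim follows. The second is symmetric.

*Step 3: the ratio of the partial derivatives factorizes.* Put $\rho=F_u/F_v$. For $a,b\in\{1,2\}$, the mean value theorem applied to (9) gives
$$v_{b1}-v_{b2}=-\rho(\zeta_{ab})\,(u_{a1}-u_{a2}),$$
with $\zeta_{ab}$ on the segment from $(u_{a1},v_{b1})$ to $(u_{a2},v_{b2})$. By Step 1 we can eliminate the differences, obtaining
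$$\rho(\zeta_{11})\rho(\zeta_{22})=\rho(\zeta_{12})\rho(\zeta_{21}).$$

By Step 2, $\zeta_{ab}-(u_{aa},v_{bb})\to0$ in probability. The pairs $(u_{11},v_{11})$ and $(u_{22},v_{22})$ come from independent samples, so together they converge in law to the uniform distribution on $[0,1]^4$. By continuity,
$$\rho(u,v)\rho(u',v')=\rho(u,v')\rho(u',v)\qquad\text{on }[0,1]^4.$$

Define $A$ and $B$ by $A'(u)=\rho(u,0)$ and $B'(v)=\rho(0,0)/\rho(0,v)$. Then $F_u/A'=F_v/B'$. In the coordinates $(A(u),B(v))$, which range over a rectangle, the two partial derivatives of $F$ are equal. So $F$ is a function of $A(u)+B(v)$. ∎

For the examples after Theorem 6, note that $u+v+uv=(1+u)(1+v)-1$. For $F=u+v+\epsilon u^2v$, the ratio $\rho=(1+2\epsilon uv)/(1+\epsilon u^2)$ does not factorize.

## G A Testable Law That Is Not Tame

Use the graph with edges $1\to3$, $2\to3$, $3\to4$. Let $h$ be a continuous function that is nowhere approximately differentiable [24]. Under $P$, let $X_1,X_2$ be independent and uniform on $[0,1]$, with $X_3=h(X_1)$ and $X_4=X_2$. Let $M=\{x_4=x_2\}$, which has dimension three.

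*CGD vanishes.* The function $h$ agrees with any $C^1$ function only on a null set. By (O1), (O2) and Fubini's theorem, $P$ therefore vanishes on definable sets of dimension below three. Consider the arrays
$$x(i)=\big(U_{i_1},\ U'_{i_2},\ h(U_{i_1})+\tau_{i_2},\ U'_{i_2}\big),$$
with independent $U_j,U'_j$ uniform on $[0,1]$ and $\tau_j$ uniform on $(0,1/n)$. They are almost surely Markov, lie in $M$, and converge to $P$ as in Appendix E. Proposition 2.1 gives $\mathrm{CGD}(P)=0$.

*The law is testable.* Let $E=\{x_3=h(x_1),\ x_4=x_2\}$. Under any $Q\in\mathcal B(G)$, on $E$ we have $X_2=f_4(h(X_1),\xi_4)$, and the right side is independent of $X_2$. Hence
$$Q(E)\le\max\{Q(X_2<\tfrac12),\,Q(X_2\ge\tfrac12)\}.$$
In contrast, $P(E)=1$ and $P(X_2<\frac12)=\frac12$. Reject when every sample lies in $E$ and the frequency of $\{x_2<\frac12\}$ is within $0.1$ of $\frac12$. By Hoeffding's inequality, this test has level tending to zero uniformly over $\mathcal B(G)$, and power tending to one under $P$. ∎
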